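# On the Exact Rate of Top-$k$ Gradient Descent on Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, the worst-case rate of gradient descent with top-$k$ compression on $L$-smooth convex functions, in terms of the initial distance to a minimizer. With a constant stepsize $\gamma<2/L$ the rate is $T^{-(2-\gamma L)/(6-\gamma L)}$. The standard choice $\gamma=1/L$ therefore gives $T^{-1/5}$. A linear warm-up gives $T^{-1/3}$, and no schedule bounded by $2/L$ has a better exponent. Random-$k$ compression keeps the rate $1/T$ on the same problems, so greedy selection can be exponentially slower in the dimension than random selection. The exponent $1/3$ is also optimal for sign descent and spectral descent. Finally, steepest descent applied layer by layer keeps the rate $1/T$ if and only if its norm is Euclidean.

## 1 Introduction

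Ajalloeian and Stich (2020) analyze gradient methods whose bias satisfies $\|b(x)\|_2^2\le m\|\nabla f(x)\|_2^2+\zeta^2$. When $\zeta=0$ and there is no noise, such a bias costs only a factor $1/(1-m)$, both on non-convex problems and under the Polyak–Łojasiewicz condition. Their leading examples are top-$k$ and random-$k$ compression. Both receive the parameter $1-m=k/d$, and top-$k$ is faster in their experiments. For convex functions they give an example of divergence with $\zeta>0$, but no rate in function value for $\zeta=0$.

One might expect this missing rate to be $O(LR^2/T)$ up to a compression factor, where $R$ is the initial distance to a minimizer. This holds for random-$k$. For greedy methods, the known $O(1/T)$ bounds replace $R$ by the radius of the initial level set, which can be arbitrarily larger. We show that this replacement hides a different rate.

**Algorithm and Setting.** We minimize a smooth convex function $f\colon\mathbb R^d\to\mathbb R$ with
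$$x_{t+1}=x_t-\gamma_t\,\mathcal C(\nabla f(x_t)),\tag{1}$$
where $\mathcal C$ is top-$k$ compression or, more generally, the steepest descent map of a norm. Top-1 compression gives Gauss–Southwell coordinate descent. The gradients carry no noise, so the lower bounds also apply to stochastic models that contain this case.

**Contributions.**

- We find the exact exponent of top-$k$ descent for every constant stepsize in $(0,2/L)$, and for the best schedule bounded by $2/L$ (Theorems 2 and 3).
- We separate top-$k$ from random-$k$ by a power of $T$ at a fixed compression ratio, and by a factor exponential in $d/k$ (Corollary 6).
- We show that every non-Euclidean norm loses a power of $T$ when used layer-wise (Theorem 5). The best exponent of sign descent and spectral descent is $1/3$ (Theorem 7).

## 2 Related work

Steepest descent in any norm has error $O(LD^2/T)$, where $D$ is the level set radius (Kelner et al., 2014). Random coordinate descent has $O(1/T)$ bounds that need only initial quantities (Nesterov, 2012; Lu and Xiao, 2015). Nutini et al. (2015) show that greedy selection has a better guarantee than random selection under strong convexity. Recent upper bounds in general norms include Vaswani et al. (2026) and Richtárik and Qian (2026).

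The closest work concerns greedy approximation and boosting. DeVore and Temlyakov (1996) prove the rate $T^{-1/3}$ for the squared error of matching pursuit. Mukherjee et al. (2013) prove the rate $T^{-1/5}$ for AdaBoost. Both trade the decrease of the objective against the length of the path, and Lemma 1 and Theorem 2(a) adapt their argument. Klusowski and Siegel (2023) show that the sharp exponent for the squared error of matching pursuit is about $0.365$. That result concerns quadratics, exact line search and infinite dictionaries, and it does not separate greedy from random selection. Our main contribution is the lower bounds.

Known failures of biased compression use several workers (Beznosikov et al., 2020) or sign updates (Karimireddy et al., 2019). Vernimmen and Glineur (2025) and Vasin and Gasnikov (2026) study relative errors chosen by an adversary. In our setting there is one worker, the compressor is fixed, and only $f$ is adversarial.

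Our constructions use the smoothing of Nesterov (2005). Their triangular sign pattern goes back to work on non-reflexive spaces (James, 1964). Bolte and Pauwels (2020) also build smooth convex counterexamples around prescribed trajectories. Ohta and Sturm (2012) show that gradient flows in non-Euclidean norms can fail to contract, which is a qualitative relative of Theorem 5.

## 3 Formal setting and assumptions

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. We write $F_t=f(x_t)-f^\star$.

### 3.1 Regularity Assumptions

**Assumption 1 ($L$-smoothness).** The function $f$ is differentiable, and for all $x,y$,
$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac L2\|y-x\|^2 .$$

**Assumption 2 (Convexity).** The function $f$ is convex and has a minimizer $x^\star$ with $\|x_0-x^\star\|\le R$.

### 3.2 Greedy Gradient Estimators

**Definition 1 (Greedy oracle).** A greedy oracle for $\|\cdot\|$ is a map $\mathcal C$ with $\|\mathcal C(u)\|=\|u\|_*$ and $\langle u,\mathcal C(u)\rangle=\|u\|_*^2$ for all $u$.

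Equivalently, $\mathcal C$ selects subgradients of $\Phi=\frac12\|\cdot\|_*^2$. In particular, $\mathcal C$ is monotone.

Top-$k$ compression is the greedy oracle with $\|u\|_*=\|\mathrm{top}_k(u)\|_2$. Its primal norm is the $k$-support norm (Argyriou et al., 2012), which satisfies
$$\|x\|_2\le\|x\|\le\sqrt{d/k}\,\|x\|_2 ,$$
with equality on the left for $k$-sparse $x$. Hence Euclidean $L$-smoothness implies Assumption 1 for top-$k$.

Any norm can be scaled so that $\|x\|_2\le\|x\|\le(1-m)^{-1/2}\|x\|_2$ for some $m<1$. Expanding the square then gives $\|\mathcal C(u)-u\|_2^2\le m\|u\|_2^2$. Greedy oracles thus fit the model of Ajalloeian and Stich with $\zeta=0$.

## 4 Greedy Descent Framework

Proofs that are not given here are in the appendix.

### 4.1 Descent Lemma with Path Length

The distance to $x^\star$ can grow along (1), so we bound it by the path length. Put
$$G_t=\|\nabla f(x_t)\|_*,\qquad S_t=R+\sum_{i<t}\gamma_iG_i,\qquad\theta_t=1-\frac{\gamma_tL}2 .$$

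**Lemma 1.** Under Assumptions 1–2,
$$F_{t+1}\le F_t-\theta_t\gamma_tG_t^2,\qquad F_t\le G_tS_t .\tag{2}$$
For a constant stepsize $\gamma\in(0,2/L)$, the product $F_tS_t^{\theta}$ is non-increasing.

*Proof.* The first inequality follows from smoothness. The second follows from convexity and $\|x_t-x^\star\|\le S_t$. With $a=\gamma G_t/S_t$ they give $F_{t+1}\le(1-\theta a)F_t$. Also $S_{t+1}^\theta=(1+a)^\theta S_t^\theta\le(1+\theta a)S_t^\theta$. ∎

### 4.2 Convergence on Convex Functions

Define
$$p(\gamma)=\frac{\theta}{2+\theta}=\frac{2-\gamma L}{6-\gamma L}.$$

**Theorem 2.** Under Assumptions 1–2, every greedy oracle satisfies the following.

- (a) A constant stepsize $\gamma\in(0,2/L)$ gives $F_T\le\frac12LR^2(1+\gamma LT)^{-p(\gamma)}$.
- (b) The linear warm-up $\gamma_t=\frac{t+1}{LT}$ gives $F_T\le3LR^2\,T^{-1/3}$.

For top-$k$ one may take $R^2=\frac dk\|x_0-x^\star\|_2^2$. If $x_0-x^\star$ is $k$-sparse, the factor $d/k$ is not needed.

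### 4.3 Tightness for Top-$k$ Compression

Our main result is that both exponents are exact.

**Theorem 3.** There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1]$, $T\ge3$ and $L,R>0$. Suppose that one of the following holds:

- (D1) $d\ge C\varepsilon^{-2}k\ln T$;
- (D2) $d\ge C\varepsilon^{-3}k$, and $k\ge C\varepsilon^{-1}\ln T$ is a power of two.

Fix either

- (a) a constant stepsize $\gamma\in(0,2/L)$, and put $p=p(\gamma)$; or
- (b) arbitrary stepsizes $\gamma_t\in(0,2/L]$, and put $p=1/3$.

Then there is a convex function on $\mathbb R^d$, $L$-smooth in the Euclidean norm and with a $k$-sparse minimizer of Euclidean norm $R$, on which top-$k$ descent from $x_0=0$ satisfies
$$F_T\ge\frac{\varepsilon^9}{C}\,LR^2\,T^{-p-\varepsilon}.$$
At every iterate the set of $k$ largest gradient entries is unique.

**Remark 4.** Take $\varepsilon=1/\ln T$. Then Theorems 2 and 3 match up to a power of $\ln T$, for fixed $\gamma L$ in case (a), in dimension $O(k\ln^3T)$. Condition (D2) shows that the slow rate persists for arbitrarily large $T$ at a fixed ratio $k/d$.

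The construction makes both inequalities in (2) nearly tight. One coordinate, the *pilot*, leads straight to the minimizer. Except during short transitions, its partial derivative is slightly smaller than the largest one. The method instead follows a sequence of other groups of coordinates, going a little further in each group than in the previous one.

When the method leaves a group, the derivatives in that group change sign. Almost the whole path then points away from the solution, so $F_t\approx G_tS_t$. Within a group, a quadratic term forces the method to cycle through the coordinates and to meet curvature close to $L$ at every step.

### 4.4 Only Euclidean Norms Keep the Rate

Compression is often applied to each layer separately. Fix a norm on $\mathbb R^{d_0}$ with a greedy oracle, and apply the oracle to each layer of $x=(x^{(1)},x^{(2)},\dots)$. The result is a greedy oracle for the norm $(\sum_l\|x^{(l)}\|^2)^{1/2}$.

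If the base norm comes from an inner product, then (1) is preconditioned gradient descent, and $\gamma=1/L$ gives $F_T\le LR^2/(2T)$ for any number of layers. No other norm has this rate.

**Theorem 5.** Suppose the base norm does not come from an inner product. Then there are $p<1$ and $C$, depending only on this norm, with the following property. For every $T\ge3$, all stepsizes $\gamma_t\in(0,2/L]$ and at least $C\ln T$ layers, some problem satisfying Assumptions 1–2 has
$$F_T\ge LR^2\,T^{-p}/C .$$
The function can be chosen $L$-smooth in the Euclidean norm as well.

For a non-Euclidean norm, the form $\langle u,\mathcal C(u')\rangle$ is not symmetric. The proof uses this asymmetry to let a closed loop in one layer increase the distance to the solution in the other layers.

## 5 Discussion of Examples

Table 1 lists worst-case rates in $T$, up to logarithmic factors.

| Oracle | $\gamma=1/L$ | Best schedule in $(0,2/L]$ |
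|---|---|---|
| random-$k$ | at most $\frac dkT^{-1}$ | at most $\frac dkT^{-1}$ |
| top-$k$, Gauss–Southwell | $T^{-1/5}$ | $T^{-1/3}$ |
| sign, spectral | between $T^{-1/3}$ and $T^{-1/5}$ | $T^{-1/3}$ |

*Table 1: Rates on smooth convex functions in terms of the initial distance.*

### 5.1 Top-$k$ and Random-$k$ sparsification

Random-$k$ compression keeps $k$ uniformly chosen entries. With $\gamma=1/L$ and Euclidean smoothness it satisfies the known bound
$$\mathbb E F_T\le\frac dk\cdot\frac{L\|x_0-x^\star\|_2^2}{T}.\tag{3}$$

**Corollary 6.**

- (a) Fix $\varepsilon\in(0,1]$ and an integer ratio $d/k\ge C\varepsilon^{-3}$, and let $\gamma=1/L$. For every $T\ge3$ there is a problem with this ratio on which top-$k$ has error $\Omega(LR^2T^{-1/5-\varepsilon})$ and random-$k$ has expected error $O(LR^2/T)$.
- (b) Let $d/k$ be sufficiently large. For every top-$k$ schedule in $(0,2/L]$, there are a problem and a target accuracy for which top-$k$ needs $e^{\Omega(d/k)}$ times as many iterations as random-$k$.

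Top-$k$ with error feedback has error $O(\frac dkL\|x_0-x^\star\|_2^2/T)$ on smooth convex functions without noise (Stich and Karimireddy, 2019). Error feedback therefore improves the exponent even for one worker with exact gradients.

Theorem 5 covers layer-wise top-$k$ for every $k<d_0$. Dropping just the smallest entry of each layer already loses a power of $T$.

### 5.2 Sign and Spectral Descent

The greedy oracle of the $\ell_\infty$ norm is $\|u\|_1\operatorname{sign}(u)$. For the spectral norm it is the nuclear norm of $u$ times the orthogonal polar factor of $u$. These are the directions behind signSGD and Muon (see Bernstein and Newhouse, 2024).

**Theorem 7.** There is an absolute constant $C$ with the following property. Let $\varepsilon\in(0,1/2]$, $T\ge3$ and $d\ge C\varepsilon^{-1}\ln T$. Consider the $\ell_\infty$ norm on $\mathbb R^d$ or the spectral norm on $\mathbb R^{d\times d}$. For all stepsizes $\gamma_t\in(0,2/L]$, some problem satisfying Assumptions 1–2 has
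$$F_T\ge\varepsilon^CLR^2\,T^{-1/3-\varepsilon}.$$

## 6 Conclusion

On convex functions, a bound on the bias does not determine the rate. Top-$k$ and random-$k$ satisfy the same bound, yet their guarantees at the standard stepsize are $T^{-1/5}$ and $1/T$, and the exponent $1/5$ cannot be improved.

Our lower bounds do not cover momentum, line search or stepsizes above $2/L$. The exact exponent for a given fixed ratio $k/d$ remains open, as does the constant-stepsize exponent of sign and spectral descent.

## A Deferred Proofs for Section 4

### A.1 Proof of Theorem 2

We may assume $F_T>0$.

**(a)** Let $\phi_t=F_t/F_0$ and $q=1+2/\theta=1/p(\gamma)$. Lemma 1 gives $S_t\le R\phi_t^{-1/\theta}$. By (2),
$$\phi_{t+1}\le\phi_t\Bigl(1-\frac{\theta\gamma F_0}{R^2}\phi_t^{q}\Bigr).$$
Since $(1-a)^{-q}\ge1+qa$ and $q\theta\ge2$, we get $\phi_{t+1}^{-q}\ge\phi_t^{-q}+2\gamma F_0/R^2$. Hence
$$F_T\le F_0\bigl(1+2\gamma F_0T/R^2\bigr)^{-p(\gamma)}.$$
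The right side increases with $F_0$, and $F_0\le LR^2/2$.

**(b)** Now $\theta_t\ge1/2$. For $i<t$, (2) gives $1/F_{i+1}-1/F_i\ge\gamma_i/(2S_t^2)$. Also $1/F_0\ge\gamma_t/(2S_t^2)$. Therefore $F_t\le2S_t^2/\sum_{i\le t}\gamma_i$.

Put $z=G_tS_t/F_t\ge1$. The function $z-\theta_tz^2$ decreases on $[1,\infty)$, so
$$\ln\frac{F_{t+1}S_{t+1}}{F_tS_t}\le\frac{\gamma_tF_t}{S_t^2}(z-\theta_tz^2)\le\frac{\gamma_tF_t}{S_t^2}\cdot\frac{\gamma_tL}2\le\frac{L\gamma_t^2}{\sum_{i\le t}\gamma_i}\le\frac2T .$$
Thus $F_tS_t\le e^2LR^3/2$ for $t\le T$, and $G_t\ge2F_t^2/(e^2LR^3)$. By (2),
$$F_{t+1}^{-3}-F_t^{-3}\ge\frac{3(F_t-F_{t+1})}{F_t^4}\ge\frac{6\gamma_t}{e^4L^2R^6}.$$
Summing and using $\sum_{t<T}\gamma_t\ge T/(2L)$ gives $F_T\le(e^4/3)^{1/3}LR^2T^{-1/3}$. ∎

### A.2 A Smooth Maximum

In all lower bounds we take $L=1$ and a convenient $R$. Rescaling $f$ and $x$ gives the general case. We extend the schedule beyond time $T$ by repeating its last value.

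**Lemma 8.** Let $h_1,\dots,h_J$ be convex and $L_0$-smooth with $\|\nabla h_j\|_*\le B_j$ everywhere. For $\rho_j>0$ define
$$f(x)=\max\Bigl\{\sum_j\lambda_jh_j(x)-\frac12\sum_j\rho_j\lambda_j^2\;:\;\lambda\ge0,\ \sum_j\lambda_j\le1\Bigr\}.$$
Then $f$ is convex, nonnegative and $(L_0+\sum_jB_j^2/\rho_j)$-smooth. It vanishes wherever all $h_j\le0$.

Suppose a probability vector $\lambda$ and a number $\nu\ge0$ satisfy
$$h_j(x)-\rho_j\lambda_j\le\nu\quad\text{for all }j,\text{ with equality if }\lambda_j>0 .\tag{4}$$
Then $\nabla f(x)=\sum_j\lambda_j\nabla h_j(x)$ and $f(x)\ge\nu$.

*Proof.* Convexity and the statements about the sign of $f$ follow from the definition. Write $f=\varphi(h_1,\dots,h_J)$. The function $\varphi$ is the conjugate of a strongly convex function. Its gradient is the maximizer $\lambda$, and
$$\varphi(z')\le\varphi(z)+\langle\lambda,z'-z\rangle+\sum_j\frac{(z'_j-z_j)^2}{2\rho_j}.$$
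Substituting $z_j=h_j(x)$ and $z_j'=h_j(y)$ proves smoothness. Condition (4) is the optimality condition for $\lambda$, and it gives $f(x)=\nu+\frac12\sum_j\rho_j\lambda_j^2$. ∎

### A.3 Proof of Theorem 3

We first take $k=1$ and $\varepsilon\le1/10$. We prescribe a run, define $f$, and check that the method produces this run.

**Step 1: Parameters.** In case (a) let $n=\lceil1/\varepsilon\rceil$ and $\vartheta=1-(1-\varepsilon)\gamma\frac{n-1}{2n}$. Then $0<\vartheta\le\min\{1,\theta+2\varepsilon\}$. In case (b) let $n=\vartheta=1$. Put
$$b=1+\varepsilon,\qquad r=\frac{1-\varepsilon(\vartheta+4\varepsilon)}{b},\qquad\alpha=1-\frac\varepsilon2,\qquad J=\Bigl\lceil\frac{\ln T}{\ln(b/r)}\Bigr\rceil .\tag{5}$$
Note that $3/4<r<\alpha$. Let $W$ be the least integer with $b^W\ge1/\varepsilon$, and put
$$N=(2W+2)n+1,\qquad\rho=\frac{16NJ}\varepsilon,\qquad g=\frac{\varepsilon^2}{10\rho},\qquad g_j=gr^j,\qquad\rho_j=\beta^2\rho g_j^2 .$$
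The number $\beta\in[1/2,1)$ is chosen in Step 6.

A point consists of a pilot coordinate $\xi$ and groups $z_1,\dots,z_J\in\mathbb R^n$. Let $Z_i$ be the sum of the entries of $z_i$, with $Z_i=0$ for $i\notin\{1,\dots,J\}$. Let $x^\star$ have $\xi=R:=3/\varepsilon$ and all $z_i=0$.

**Step 2: The prescribed run.** The run starts at $0$ and alternates phases and transitions. Each iterate carries a weight vector $\lambda^t$.

*Phase $j$* has weight $e_j$. Each step adds $\gamma_tg_j$ to one entry of $z_j$, in cyclic order starting from the first. The phase ends with the step that makes $Z_j\ge b^j$.

*Transition $j$* follows phase $j<J$ and has weight $(1-\tau)e_j+\tau e_{j+1}$. It starts with $\tau=\tau_0:=\vartheta\min_t\gamma_t/(2\rho)$. With $\bar g=(1-\tau)g_j+\tau g_{j+1}$, each step performs
$$\xi\leftarrow\xi+\gamma_t\beta\bar g,\qquad\tau\leftarrow\min\Bigl\{1,\ \tau+\frac{\gamma_t\bar g\,(g_j-g_{j+1})}{\rho\,(g_j^2+g_{j+1}^2)}\Bigr\}.$$
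Phase $j+1$ starts when $\tau=1$.

The last point of the run has weight $e_J$. The run is finite, and its weights do not depend on $\beta$. Phase $J$ alone has at least $b^J/(2g_J)\ge T$ steps.

**Step 3: The function.** Let $f$ be given by Lemma 8 with $h_j=\ell_j+q_j$, where
$$\ell_j(x)=c_j+g_j\Bigl(\alpha\sum_{i=j-W}^{j-1}Z_i-\vartheta Z_j-\alpha\sum_{i=j+1}^{j+W}Z_i-\beta\xi\Bigr).$$
The constants $c_j$ are fixed in Step 4.

In case (b) set $q_j=0$. In case (a) let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto vectors with zero sum. Put $a_j=\frac{\gamma g_j}n(0,1,\dots,n-1)$ and $\varrho_j=\|\Pi a_j\|_2\le\sqrt n\,g_j$. Define
$$q_j(x)=(1-\varepsilon)\Bigl(H_j\bigl(\|\Pi(z_j+a_j)\|_2\bigr)-\tfrac12\varrho_j^2\Bigr),$$
where $H_j(s)=s^2/2$ for $s\le\varrho_j$ and $H_j(s)=\varrho_js-\varrho_j^2/2$ otherwise.

Each $h_j$ is convex and $(1-\varepsilon)$-smooth in the Euclidean norm, with $\|\nabla h_j\|_2\le2\sqrt Ng_j$. Since $\sum_j4Ng_j^2/\rho_j\le\varepsilon$, the function $f$ is 1-smooth.

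Adding $\gamma g_j$ to the smallest entry of $a_j$ gives a cyclic shift of $a_j$ plus a constant vector. Thus $\Pi(z_j+a_j)$ is a cyclic shift of $\Pi a_j$ throughout the run. This has two consequences.

- We have $h_j=\ell_j$ at every iterate and at $x^\star$.
- At every iterate, the entries of $\nabla h_j$ in group $j$ are
$$-g_j\bigl(1-(1-\varepsilon)\gamma i/n\bigr),\qquad i=0,\dots,n-1,\tag{6}$$
where $i=0$ belongs to the entry that is next in cyclic order.

In case (b) the single entry is $-g_j$. In both cases the next entry has magnitude $g_j$ and all other entries of $\nabla h_j$ are strictly smaller in magnitude.

**Step 4: Values along the run.** Choose $c_{j+1}-c_j$ so that
$$\ell_{j+1}-\rho_{j+1}\tau=\ell_j-\rho_j(1-\tau)\tag{7}$$
holds at the first iterate of transition $j$.

A step of this transition lowers each $\ell_i$ by $g_i\delta$, where $\delta=\beta^2\gamma_t\bar g\le2g_j$. The increase $\Delta\tau$ satisfies
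$$0\le(\rho_j+\rho_{j+1})\Delta\tau\le(g_j-g_{j+1})\delta ,\tag{8}$$
with equality on the right except possibly in the last step. Hence (7) holds throughout the transition, and
$$\ell_j\le\ell_{j+1}-\rho_{j+1}\quad\text{at the first iterate of phase }j+1 .\tag{9}$$
The last step of phase $j$ raises $\ell_{j+1}-\ell_j$ by at least $\gamma_t\vartheta g_j^2\ge(\rho_j+\rho_{j+1})\tau_0$. So (7) also gives
$$\ell_{j+1}\le\ell_j-\rho_j\quad\text{just before the last step of phase }j .\tag{10}$$

By (7), the number $\nu_t=\ell_j(x_t)-\rho_j\lambda_j^t$ is the same for all $j$ in the support of $\lambda^t$. We compute it with index $j$ across a step of phase $j$, and with index $j+1$ across a step of transition $j$. This gives
$$\begin{aligned}0&\le\nu_t-\nu_{t+1}\le\gamma_t\vartheta g_j^2&&\text{in phase }j,\\ g_{j+1}\delta&\le\nu_t-\nu_{t+1}\le g_j\delta&&\text{in transition }j .\end{aligned}\tag{11}$$

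Let $\delta_j$ be the sum of $\delta$ over transition $j$. By (8) and $1-r\ge\varepsilon/2$, we have $\delta_j\le(4\rho/\varepsilon+2)g_j$. Thus $\delta_j+2g_j\le\varepsilon r^j/2$, and $\beta\xi\le\sum_j\delta_j\le1$ throughout the run.

Since $Z_j\le b^j+2g_j$, phase $j$ and transition $j$ together lower $\nu$ by at most $(\vartheta+\varepsilon)g_jb^j$. Define
$$V_j=\sum_{i\ge j}(\vartheta+\varepsilon)g_ib^i=\frac{\vartheta+\varepsilon}{\vartheta+4\varepsilon}\cdot\frac{g_jb^j}{\varepsilon}\le(1-2\varepsilon)\frac{g_jb^j}\varepsilon .$$
Choose $c_1$ so that $\nu=V_{J+1}$ at the end of the run. Then $\nu_t\ge V_{J+1}>0$ for all $t$. As $\rho_j\le g_j$, we also obtain
$$\ell_j\le g_j\Bigl((1-2\varepsilon)\frac{b^j}\varepsilon+1\Bigr)\quad\text{at the first iterate of phase }j .\tag{12}$$

**Step 5: The weights and the minimizer.** To verify (4), it remains to show $\ell_i(x_t)\le\nu_t$ whenever $\lambda_i^t=0$.

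*Before $i$ enters the support.* In phases $j<i$, the function $\ell_i$ does not decrease. In transitions $j\le i-2$, it decreases by $g_i\delta\le g_{j+1}\delta$ per step. By (11), $\ell_i-\nu$ is non-decreasing until just before the last step of phase $i-1$. There it is at most $0$ by (10).

*After $i$ leaves the support.* Initially $\ell_i\le\nu$ by (9). In phases $i<j\le i+W$, the function $\ell_i$ decreases by $\gamma_t\alpha g_ig_j\ge\gamma_tg_j^2$ per step. In transitions $j>i$, it decreases by $g_i\delta\ge g_j\delta$. By (11), $\ell_i\le\nu$ until phase $i+W$ has ended or the run stops.

If phase $i+W$ ends, then since the start of phase $i$ the function $\ell_i$ has dropped by at least
$$\alpha g_i\sum_{l=i+1}^{i+W}b^l\ge\frac{9\alpha g_ib^i}\varepsilon .$$
By (12) it is then negative. It never increases again, and $\nu>0$. This proves (4) along the whole run.

*The minimizer.* Move from the first iterate of phase $j$ to $x^\star$. We have $\beta R-\beta\xi\ge1+b/\varepsilon=1+\sum_{i\le0}b^i$. So $\ell_j$ drops by at least
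$$g_j\Bigl(\alpha\sum_{i=j-W}^{j-1}b^i+1\Bigr)\ge g_j\Bigl(\alpha(1-\varepsilon)\frac{b^j}\varepsilon+1\Bigr).$$
By (12), $h_j(x^\star)\le0$ for all $j$. Hence $f(x^\star)=0=f^\star$.

**Step 6: The method follows the run.** By Lemma 8, $\nabla f(x_t)=\sum_j\lambda_j^t\nabla h_j(x_t)$. In phase $j$, (6) shows that top-1 makes the prescribed step.

In transition $j$ the pilot entry is $-\beta\bar g$. Every other coordinate lies outside group $j$ or outside group $j+1$. Its entry therefore has magnitude at most
$$\bar g-(1-\alpha)\min\{(1-\tau)g_j,\ \tau g_{j+1}\}<\bar g .$$
Only finitely many values $\tau\in(0,1)$ occur, and they do not depend on $\beta$. For $\beta$ close enough to $1$, the pilot is the unique largest entry in every transition. By induction, top-1 descent produces the prescribed run.

**Step 7: The rate.** Let $\psi=\ln(1/(rb))/\ln b$. From $\frac a{1+a}\le\ln(1+a)\le a$ we get
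$$\psi\le(\vartheta+4\varepsilon)\frac{1+\varepsilon}{1-1.4\varepsilon}\le\vartheta+8\varepsilon .$$
The map $\psi\mapsto\psi/(2+\psi)$ is increasing and $\frac12$-Lipschitz. Therefore
$$\bar p:=\frac{\ln(1/(rb))}{\ln(b/r)}=\frac\psi{2+\psi}\le p+5\varepsilon,\qquad(rb)^{J+1}\ge(rb)^2\,T^{-\bar p}.\tag{13}$$
We have $F_T\ge V_{J+1}\ge g(rb)^{J+1}/(4\varepsilon)$. Also $N=O(\varepsilon^{-3})$ and $J=O(\varepsilon^{-1}\ln T)=O(\varepsilon^{-2}T^\varepsilon)$. Hence
$$\frac{F_T}{R^2}=\Omega\Bigl(\frac{\varepsilon^4}{NJ}\,T^{-\bar p}\Bigr)=\Omega\bigl(\varepsilon^9T^{-p-6\varepsilon}\bigr).$$
Replacing $\varepsilon$ by $\varepsilon/10$ gives the stated bound.

**Step 8: General $k$.** Choose disjoint blocks of $k$ coordinates in $\mathbb R^d$. We construct a matrix $U$ with $nJ+1$ orthonormal columns, each supported on one block with entries $\pm k^{-1/2}$.

Under (D1), give each column its own block.

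Under (D2), give the pilot its own block, and assign the other coordinates cyclically to $N-1$ blocks. Each block receives at most $J\le k$ coordinates. Use distinct columns of a normalized $k\times k$ Hadamard matrix for them.

Every gradient $u$ along the run is supported on the pilot and at most $N-1$ consecutive coordinates. In both cases these lie in different blocks, so $\mathrm{top}_k(Uu)=U\,\mathrm{top}_1(u)$, with a unique selection. Top-$k$ descent on $x\mapsto f(U^\top x)$ therefore produces the points $Ux_t$. This function is convex and 1-smooth, and its minimizer $Ux^\star$ is $k$-sparse with norm $R$. ∎

### A.4 Following a Polygon

The next lemma applies to any norm and any greedy oracle.

**Lemma 9.** Let $\eta\in(0,1/2]$ and $r\in[\eta,1-\eta]$. For $j=1,\dots,J$, let $s_j\ge\eta$, let $\|w_j\|_*=1$, and suppose $\mathcal C(cw_j)=cv_j$ for all $c>0$. Let
$$y_{j+1}=y_j-s_jv_j,\qquad V_{j+1}=V_j-r^js_j,\qquad\ell_j(x)=V_j+r^j\langle w_j,x-y_j\rangle .$$
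Suppose that, for all indices in range,

- (i) $\langle w_j,v_{j+1}\rangle\ge r+\eta$;
- (ii) $\ell_j(y_l)\le V_l-\eta r^j$ for $l\ge j+2$;
- (iii) $\ell_j(0)\le-\eta r^j$ and $V_{j+1}\ge\eta r^j$.

Let $T\le s_Jr^{-J}$ and $\gamma_t\in(0,2]$. Then there are a convex $\eta$-smooth function minimized at $0$ and a point $x_0$ with $\|x_0-y_1\|\le1$ for which (1) satisfies $F_T\ge\eta^{O(1)}V_{J+1}/J$.

*Proof.* Let $g>0$ be small. Put $g_j=gr^j$, $u_j=g_jw_j$, $\rho_j=Jg_j^2/\eta$ and $h_j=g\ell_j+c_j$. Lemma 8 gives an $\eta$-smooth function $f$. Below, $K$ denotes bounds of the form $\eta^{-O(1)}J$ that do not depend on $g$.

*The run.* Phase $j$ starts at time $t_j$, with $t_1=0$. It ends once its stepsizes sum to at least $s_j/g_j$. In phase 1 we apply $\mathcal C$ to $u_1$ and set $\tau=1$.

For $j\ge2$, fix $c_j-c_{j-1}$ by requiring $h_j=h_{j-1}-\rho_{j-1}$ at $x_{t_j}$. In phase $j$, apply $\mathcal C$ to
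$$u=(1-\tau)u_{j-1}+\tau u_j,\qquad\tau=\min\Bigl\{1,\frac{h_j(x_t)-h_{j-1}(x_t)+\rho_{j-1}}{\rho_{j-1}+\rho_j}\Bigr\}.$$
Monotonicity of $\mathcal C$ and (i) give
$$\langle u_{j-1}-u_j,\mathcal C(u)\rangle\ge\langle u_{j-1}-u_j,\mathcal C(u_j)\rangle\ge\eta g_j^2 .$$
So $\tau$ is non-decreasing from $0$, and the steps with $\tau<1$ have total stepsize at most $K$. These steps use $\|\mathcal C(u)\|\le g_j/\eta$. All other steps equal $-\gamma_tg_jv_j$. Hence
$$\|x_{t_{j+1}}-x_{t_j}+s_jv_j\|\le Kg_j .$$

The displacements do not depend on $x_0$ or $c_1$. Choose these so that $x_{t_{J+1}}=y_{J+1}$ and $c_J=0$. Summing a geometric series backwards gives $\|x_{t_j}-y_j\|\le Kg_j$. Since $\ell_j(y_j)=\ell_{j-1}(y_j)$, a second such sum gives $|c_j|\le Kg_j^2$.

Every iterate of phase $j$ is thus within $Kg_j$ of the segment $[y_j,y_{j+1}]$. While $\tau<1$, it is within $Kg_j$ of $y_j$.

*Condition (4).* In phase $j$ take $\lambda=(1-\tau)e_{j-1}+\tau e_j$ and $\nu=h_j-\rho_j\tau$. The conditions for $j-1$ and $j$ hold by the definition of $\tau$.

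For $l<i$ we have
$$V_l-\ell_i(y_l)=\sum_{a=l}^{i-1}s_a\bigl(r^a-r^i\langle w_i,v_a\rangle\bigr)\ge\eta^2r^l .$$
Also $\ell_j(y_l)=V_l$ for $l\in\{j,j+1\}$. Together with (ii), this gives $\ell_j-\ell_i\ge\eta^3r^{\min(i,j)}$ on $[y_j,y_{j+1}]$ if $|i-j|\ge2$, and at $y_j$ if $i=j+1$.

So if $|i-j|\ge2$, or if $i=j+1$ and $\tau<1$, then at the iterate
$$\nu-h_i\ge\eta^3g_{\min(i,j)}-Kg_{\min(i,j)}^2 .$$
This is nonnegative for $g=\eta^3/(2K)$, with $K$ the largest of our bounds.

If $i=j+1$ and $\tau=1$, each remaining step of the phase increases $h_{j+1}-h_j$. Its final value is $-\rho_j$, so again $h_{j+1}\le\nu$.

Finally, (iii) gives $h_j(0)\le0$ and $\nu\ge gV_{j+1}-Kg_j^2\ge gV_{J+1}/2$. By Lemma 8, the point $0$ minimizes $f$, the run is iteration (1), and $F_t\ge gV_{J+1}/2$ in all phases. Phase $J$ has at least $s_J/(2g_J)>T$ steps. ∎

### A.5 Proof of Theorem 5

**An asymmetric pair.** The function $\Phi=\frac12\|\cdot\|_*^2$ is differentiable on a dense set $D\subset\mathbb R^{d_0}$. For $u\in D$ and real $c$, we have $\mathcal C(cu)=c\,\mathcal C(u)$.

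Suppose $\langle u,\mathcal C(u')\rangle=\langle u',\mathcal C(u)\rangle$ for all $u,u'\in D$. Letting $u$ range over a basis in $D$ shows that $\mathcal C$ agrees on $D$ with a linear map. Then $\Phi$ is quadratic, contrary to the hypothesis.

So there are $u,u'\in D$ with $\|u\|_*=1$ such that $P=\mathcal C(u)$ and $P'=\mathcal C(u')$ satisfy
$$\langle u',P\rangle-\langle u,P'\rangle=-\pi\kappa\quad\text{for some }\kappa>0 .$$

**A curve in three layers.** Let $z(t)$, $t\in[0,\pi/2]$, traverse the parallelogram $0,\,P,\,P+P',\,P',\,0$. It moves at constant speed on each edge and spends time $\pi/8$ there. Then $\dot z=\mathcal C(\omega)$, where $\omega$ equals $8/\pi$ times $u,u',-u,-u'$ in turn.

Put $A(t)=\int_0^t\langle\omega,z\rangle$. Then $A(t)=O(t^2)$, and summing over the four edges gives $A(\pi/2)=-\pi\kappa$. For small $\mu>0$ define
$$\varrho(t)^2=1-2\mu^2\bigl(A(t)+\kappa t\bigr),\qquad(a_1,a_2)=\varrho(t)(\cos t,\sin t),$$
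$$X=(a_1P,\ \mu z,\ a_2P),\qquad\Omega=(\dot a_1u,\ \mu\omega,\ \dot a_2u).$$
Then $\dot X=\mathcal C(\Omega)$. The curve runs from $(P,0,0)$ to $(0,0,\Lambda P)$, where $\Lambda=\sqrt{1+\pi\kappa\mu^2}>1$. Uniformly in $t$ and $t'$,
$$\langle\Omega(t),X(t)\rangle=-\mu^2\kappa,\qquad\langle\Omega(t),\dot X(t')\rangle=\cos(t'-t)+O(\mu^2).$$
For small $\mu$ we have $\varrho^2\le1+t^2$. Hence $0\le a_1(t)<1$ for $t>0$.

**Discretization.** Let $t_i=i\pi/(2M)$ with $M$ divisible by 4, and let $\Omega_i$ be the average of $\Omega$ over $[t_i,t_{i+1}]$. On this interval each layer of $\Omega$ stays on a line on which $\mathcal C$ is linear. Thus $X(t_{i+1})-X(t_i)=\frac\pi{2M}\mathcal C(\Omega_i)$.

Choose $\mu$ small and then $M$ large. For $0\le i<M$ and $i+1<l\le M$,
$$\langle\Omega_i,X(t_{i+1})\rangle=-\mu^2\kappa+O(1/M)<0,\tag{14}$$
$$\langle\Omega_i,X(t_l)-X(t_{i+1})\rangle=\sin(t_l-t_{i+1})+O(\mu^2+1/M)(t_l-t_{i+1})>0 .\tag{15}$$

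**Repetition.** Concatenate copies of this polygon, each scaled by $\Lambda$ and shifted by two layers relative to the previous one. Call the vertices $y_1,y_2,\dots$. For each edge let $w_j$ be the corresponding shifted vector $-\Omega_i/\|\Omega_i\|_*$, and let $v_j=\mathcal C(w_j)$. Then $y_{j+1}=y_j-s_jv_j$ with $s_j=\Theta(b^j)$, where $b=\Lambda^{1/M}>1$.

We claim that for some $c>0$,
$$\langle w_j,y_{j+1}\rangle\ge cs_j,\qquad\langle w_j,y_{j+1}-y_l\rangle\ge cs_j\quad(l\ge j+2).\tag{16}$$
Within one copy, both inner products are positive by (14) and (15).

Let $Y$ be the endpoint of the copy containing edge $j$. On the three layers of that copy, any later vertex equals $aY$, where $a\in\{a_1(t_1),\dots,a_1(t_M)\}\subset[0,1)$. Then
$$\langle w_j,aY\rangle\le a\langle w_j,y_{j+1}\rangle<\langle w_j,y_{j+1}\rangle .$$
Up to scaling, only finitely many of these inner products occur. This proves (16).

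**Conclusion.** For $r\le1/(2b)$ put $V_j=\sum_{i\ge j}r^is_i$. Then $V_{j+1}=\Theta(r^{j+1}s_j)$, with constants independent of $r$. Since
$$\ell_j(x)=V_{j+1}+r^j\langle w_j,x-y_{j+1}\rangle,$$
conditions (ii) and (iii) of Lemma 9 follow from (16) if $r$, and then $\eta$, are small enough. Condition (i) follows from (16) with $l=j+2$. These choices do not depend on $J$. A small enough $\eta$ also gives Euclidean 1-smoothness.

Take the least $J$ with $s_Jr^{-J}\ge T$. The construction uses $O(\ln T)$ layers, and $\|x_0\|\le2$. Lemma 9 gives
$$F_T=\Omega\bigl(T^{-\bar p}/\ln T\bigr),\qquad\bar p=\frac{\ln(1/(rb))}{\ln(b/r)}<1 .$$
Any $p\in(\bar p,1)$ proves the theorem. ∎

## B Deferred Proofs for Section 5

### B.1 Proof of (3) and Corollary 6

We recall the standard argument for (3). Conditionally on $x_t$, a random-$k$ step satisfies
$$\mathbb E\,\tfrac L2\|x_{t+1}-x^\star\|_2^2\le\tfrac L2\|x_t-x^\star\|_2^2-\tfrac kdF_t+\tfrac k{2dL}\|\nabla f(x_t)\|_2^2,$$
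$$\mathbb EF_{t+1}\le F_t-\tfrac k{2dL}\|\nabla f(x_t)\|_2^2 .$$
Adding and summing gives $\frac kd\sum_{t<T}\mathbb EF_t\le L\|x_0-x^\star\|_2^2$. Since $F_t$ is non-increasing, (3) follows.

Part (a) combines (3) with Theorem 3(a) under (D2).

For part (b), use Theorem 3(b) under (D1), with $\varepsilon=1/6$ and $T=\lfloor e^{d/(36Ck)}\rfloor$. The error of top-$k$ is non-increasing by (2), so it stays above $cLR^2/\sqrt T$ for $T$ steps, where $c>0$ is absolute. By (3), the expected error of random-$k$ falls below this level after $O(\sqrt T\,d/k)$ steps. ∎

### B.2 Proof of Theorem 7

Let $\varepsilon\le1/10$. Take $b,r,\alpha,J$ from (5) with $\vartheta=1$, and let $d\ge J$. Then $\alpha-r\ge\varepsilon/2$.

Let $v_j$ have its first $j$ entries equal to $1$ and the others equal to $-1$. Put
$$w_j=\Bigl(1-\frac\varepsilon4\Bigr)e_j+\frac{\varepsilon}{4d}\,v_j,\qquad s_j=b^j,\qquad y_1=\frac b\varepsilon\mathbf 1,\qquad V_j=\frac{(rb)^j}{\varepsilon(1+4\varepsilon)} .$$
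Then $\|w_j\|_1=1$ and $\operatorname{sign}(w_j)=v_j$. Moreover,
$$\langle w_j,\mathbf 1\rangle\ge\alpha,\qquad\langle w_j,v_i\rangle\ge\alpha\ \ (i\ge j),\qquad\langle w_j,v_i\rangle\le-\alpha\ \ (i<j).$$

We check Lemma 9 with $\eta=\varepsilon/2$. Condition (i) follows from $\alpha-r\ge\eta$. For (ii),
$$V_l-\ell_j(y_l)=\sum_{i=j+1}^{l-1}s_i\bigl(r^j\langle w_j,v_i\rangle-r^i\bigr)\ge\eta r^j .$$
For (iii), we have $V_{j+1}\ge r^j$ and
$$\langle w_j,y_j\rangle\ge\alpha\Bigl(\frac b\varepsilon+\sum_{i=1}^{j-1}b^i\Bigr)=\frac{\alpha b^j}\varepsilon .$$
Therefore
$$\ell_j(0)\le\frac{(rb)^j}\varepsilon\Bigl(\frac1{1+4\varepsilon}-\alpha\Bigr)\le-r^j .$$

Lemma 9 and (13) give $\|x_0\|_\infty\le2/\varepsilon$ and $F_T\ge\varepsilon^{O(1)}T^{-1/3-6\varepsilon}$. Replacing $\varepsilon$ by $\varepsilon/10$ proves the claim for sign descent.

For the spectral norm, replace each vector by the diagonal matrix with the same entries. The norms, dual norms and inner products are unchanged. Each matrix $w_j$ is nonsingular, so its polar factor is uniquely $v_j$, and Lemma 9 applies in the same way. ∎
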